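# A short proof of finiteness for the monotonic build-up simplex algorithm for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilen, Csizmadia and Illés gave a monotonic build-up (MBU) simplex algorithm for the system $A\mathbf x=\mathbf b$, $\mathbf x\ge\mathbf 0$, where $A$ has full row rank $m$. It resolves degeneracy by two mutually recursive subroutines. They proved that it is always finite, and that it makes at most $m\Delta$ pivots if it meets no locally strongly degenerate tableau, where $\Delta$ depends only on $A$ and $\mathbf b$.

We give a short proof of both theorems, after correcting three misprints in the pseudo-code. The main routine and the two subroutines turn out to be a single procedure, which calls itself on the zero set of the vector it is making nonnegative. Finiteness then follows from one exchange formula, one sign check and one induction. The argument does not distinguish primal from dual steps, or weak from strong degeneracy. It also shows that on every problem at most $m\Delta$ pivots are made outside the recursive calls.

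**Keywords:** linear feasibility, monotonic build-up simplex algorithm, degeneracy, recursion.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

The theory of linear inequalities begun by Fourier and Farkas says that a system either has a solution or has a linear certificate of inconsistency. A finite pivot algorithm finds one or the other. We study the *feasibility problem*

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$ of rank $m$ and $\mathbf b\in\mathbb R^m$.

Bilen, Csizmadia and Illés [4] adapted the monotonic build-up method of Anstreicher and Terlaky [1] to (1). Their algorithm raises one negative variable at a time, and it keeps every nonnegative variable nonnegative. When degeneracy blocks a step, it calls a dual subroutine, which may call a primal subroutine, and so on. Theorem 3.1 of [4] bounds the number of pivots by $m\Delta$ when no subroutine is needed. Theorem 4.1 of [4] states that the algorithm is finite on every problem. We prove both, under the same numbers.

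The proof in [4] treats two kinds of primal pivot separately and leaves their dual counterparts to the reader. It then follows the possible outcomes of a subroutine through three consecutive levels of the recursion. We avoid these cases by attaching a vector to every index, basic or not. All three routines then have the same input and output specification, and one level of recursion needs only the specification of the next.

Several ingredients are known. The measure of progress, and the observation that degenerate pivots leave the calling problem's solution unchanged, are those of [4]. Hierarchies of alternately primal and dual degenerate subproblems go back to Balinski and Gomory [3]. Related recursions are due to Wolfe [13] and Fletcher [9], and inductive proofs for pivot methods to Dantzig [8] and to Fukuda and Matsui [10]. Reading a tableau through two orthogonal subspaces is standard; see Rockafellar [12] and Bland [7]. Our contribution is the reduction of the algorithm of [4] to one self-dual procedure, and the short proof that results. No theorem of these papers is used.

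Index selection rules give another route to finiteness [2, 5, 6, 11], with short proofs in the least-index case. They restrict the choice of pivots, however, so they do not cover the algorithm of [4], in which the choices are free.

Section 2 sets up the notation. Section 3 states the procedure, identifies it with the algorithm of [4], and proves the $m\Delta$ bound. Section 4 proves finiteness in general.

## 2 Definitions and notation

Let $\mathcal I=\{1,\dots,n\}$, and let $\hat A=(-\mathbf b,\ A)$ have columns indexed by $\{0\}\cup\mathcal I$. For a basis $B$ of $A$, put $\bar{\mathbf b}=B^{-1}\mathbf b$ and $T=(t_{ij})=B^{-1}\hat A$, with rows labelled by the basic indices. The basis divides the indices into two *sides*, basic and nonbasic. The index $0$ is always nonbasic, and $t_{i0}=-\bar b_i$.

**Definition 2.1.** For each index $v$, the vector $\mathbf x^v\in\mathbb R^{\{0\}\cup\mathcal I}$ has entry $1$ at $v$ and entry $0$ elsewhere on the side of $v$. The remaining entries are

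$$x^i_j=t_{ij},\qquad x^j_i=-t_{ij}\qquad(i\text{ basic},\ j\text{ nonbasic}).$$

For basic $i$, the vector $\mathbf x^i$ is row $i$ of $T$ and lies in the row space of $\hat A$. For nonbasic $j$, the vector $\mathbf x^j$ lies in the kernel of $\hat A$. The restriction of $\mathbf x^0$ to $\mathcal I$ is the basic solution. By definition,

$$u\ne v,\ \ x^v_u\neq0\quad\Longrightarrow\quad u,v\text{ are on opposite sides, and } x^u_v=-x^v_u. \tag{2}$$

If $q,s\in\mathcal I$ are distinct and $x^s_q\ne0$, we may *pivot on* $\{q,s\}$. This is the usual basis exchange, and it swaps the sides of $q$ and $s$.

**Proposition 2.1.** Consider a pivot on $\{q,s\}$ and an index $g\notin\{q,s\}$. Name the pair so that $s$ is on the side of $g$. The pivot replaces $\mathbf x^g$ by

$$\mathbf x^g-\frac{x^g_q}{x^s_q}\,\mathbf x^s. \tag{3}$$

In particular, a pivot on two indices at which $\mathbf x^g$ vanishes does not change $\mathbf x^g$.

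*Proof.* A vector in the row space is determined by its basic entries, and a vector in the kernel by its nonbasic entries. The vector (3) lies in the same one of these two spaces as $\mathbf x^g$. It is $1$ at $g$ and $0$ elsewhere on the new side of $g$. ∎

**Definition 2.2.** Let $g$ be an index and $\mathcal S\subseteq\mathcal I\setminus\{g\}$. At a given basis, an *answer* for $(g,\mathcal S)$ is either

1. the symbol *none*, provided that $\mathbf x^g\ge\mathbf 0$ on $\mathcal S$, or
2. an index $r\in\mathcal S$ such that $x^g_r<0$ and $\mathbf x^r\ge\mathbf 0$ on $\mathcal S$.

An answer for $(0,\mathcal I)$ solves (1). In the first case the basic solution is feasible. In the second, row $r$ reads $\sum_{j\in\mathcal I}t_{rj}x_j=\bar b_r<0$ with nonnegative coefficients, so (1) is infeasible.

## 3 The MBU algorithm as a single procedure

The procedure in Figure 1 computes an answer for $(g,\mathcal S)$. All calls share one current basis, to which the vectors always refer. Problem (1) is solved by calling Build$(0,\mathcal I)$ from any basis.

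```
Build(g, S)
1   while x^g has a negative entry in S do
2       choose r ∈ S with x^g_r < 0            (the driving index)
3       while x^g_r < 0 do
4           Z := { u ∈ S : x^g_u = 0 }
5           s := Build(r, Z)
6           if s = none then return r
7           C := {r} ∪ { u ∈ S : x^g_u > 0 > x^s_u }
8           choose q ∈ C minimizing |x^g_q / x^s_q|; pivot on {q, s}
9   return none
```

*Figure 1: The procedure. If the current basis already provides an answer for $(r,\mathcal Z)$, it may be taken as $s$ in line 5 without making the call.*

We call the pivots that a call makes in line 8 its *own* pivots.

**Proposition 3.1.** Let $r\in\mathcal S$ satisfy $x^g_r<0$, let $\mathcal Z=\{u\in\mathcal S:x^g_u=0\}$, and let $s$ be an answer for $(r,\mathcal Z)$.

a) If $s$ is *none*, then $r$ is an answer for $(g,\mathcal S)$.

b) Otherwise the pivot in line 8 is well defined. It strictly increases $x^g_r$, and the nonnegative entries of $\mathbf x^g$ in $\mathcal S$ stay nonnegative.

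*Proof.* By (2), $r$ and all other indices in $\mathcal S\setminus\mathcal Z$ lie on the side opposite to $g$.

a) The entries of $\mathbf x^r$ on $\mathcal S\setminus\mathcal Z$ are therefore $0$ or $1$. Its entries on $\mathcal Z$ are nonnegative by assumption.

b) Since $x^r_s<0$, (2) shows that $s$ is on the side of $g$ and that $x^s_r>0$. Thus $x^g_u$ and $x^s_u$ are nonzero and of opposite signs for every $u\in\mathcal C$. The pivot is therefore possible, and by (3) it replaces $\mathbf x^g$ by

$$\mathbf x^g+\theta\,\mathbf x^s,\qquad \theta=\min_{u\in\mathcal C}\left|x^g_u/x^s_u\right|>0. \tag{4}$$

So $x^g_r$ increases. A nonnegative entry $x^g_u$ with $u\in\mathcal S$ decreases only if $x^s_u<0$. In that case $u\notin\mathcal Z$, because $\mathbf x^s\ge\mathbf 0$ on $\mathcal Z$. Hence $u\in\mathcal C$, and the choice of $\theta$ keeps the entry nonnegative. ∎

By the *MBU algorithm* we mean the algorithm in Figures 4 and 6–8 of [4]. Its pseudo-code has three misprints, which we correct to agree with the text of [4, Section 4] and with Proposition 4.2 there.

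- In Figure 6, the denominator $t_{sr}$ in the definitions of $\theta_2$ and $q$ should be $t_{sk}$.
- In Figures 6 and 7, $\theta_1$ and $\theta_2$ should be compared in absolute value.
- In Figure 8, DegProc should call DualSubMBU on the degenerate rows, with the driving row as right-hand side.

As usual, a ratio test over an empty set imposes no restriction.

**Proposition 3.2.** Every run of the MBU algorithm is a run of Build$(0,\mathcal I)$. It makes a recursive call only at a locally strongly degenerate tableau.

*Proof.* This is a translation of notation. Each subroutine works on a set $\mathcal F$ of rows and a set $\mathcal G$ of columns of the short tableau. Its pivots exchange labels between these sets, so $\mathcal F\cup\mathcal G$ is a fixed set of indices. Each routine chooses a driving index $r$ and a trial index $s$, and forms a set $\mathcal K_s$, as follows.

| Routine | $g$ | $\mathcal S$ | $r$ | $s$ | $k\in\mathcal K_s$ |
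|---|---|---|---|---|---|
| main routine | $0$ | $\mathcal I$ | $\bar b_r<0$ | $t_{rs}<0$ | $\bar b_k=0,\ t_{ks}>0$ |
| PrimalSubMBU | right-hand side column | $\mathcal F\cup\mathcal G$ | $t_{rg}>0$ | $t_{rs}<0$ | $t_{kg}=0,\ t_{ks}>0$ |
| DualSubMBU | right-hand side row | $\mathcal F\cup\mathcal G$ | $t_{gr}<0$ | $t_{sr}>0$ | $t_{gk}=0,\ t_{sk}<0$ |

In all three rows the conditions read

$$x^g_r<0,\qquad s\in\mathcal Z,\ \ x^r_s<0,\qquad \mathcal K_s=\{k\in\mathcal Z:x^s_k<0\}.$$

If there is no trial index, then *none* is an answer for $(r,\mathcal Z)$, and the routine stops with $r$. If $\mathcal K_s=\emptyset$, then $s$ is an answer. The remaining case, $\mathcal K_s\neq\emptyset$, is the definition of *local strong degeneracy*. There the routine calls the subroutine of the opposite type on $(r,\mathcal Z)$, and the return value $-1$ stands for *none*. These are lines 5 and 6.

The two ratio tests of [4] are the minimum in (4), split between $\{r\}$ and $\mathcal C\setminus\{r\}$, with ties decided for $r$. Under this tie rule, $x^g_r$ stops being negative exactly when $q=r$, which is when [4] releases the driving index.

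Finally, the second test of the main routine formally includes the rows of $\mathcal K_s$. This set is empty whenever $s$ is an answer. A recursive call always returns an answer, by Proposition 4.1 below, whose proof concerns Build alone. ∎

### 3.1 The pivot bound in the absence of strong degeneracy

Taking extrema over all bases and all indices with the stated signs, put

$$\Delta_A=\min\left\{-\frac{t_{rs}\bar b_q}{t_{qs}}:\ t_{rs}<0,\ \bar b_q>0,\ t_{qs}>0\right\},\qquad \Delta_{\max}=\max\{-\bar b_r:\ \bar b_r<0\},$$

where $s\in\mathcal I$. Let $\Delta=\lceil\Delta_{\max}/\Delta_A\rceil$, and let $\Delta=1$ if either set is empty. These are the constants that [4] writes as quotients of determinants.

**Theorem 3.1.** *If the MBU algorithm meets no locally strongly degenerate tableau, then it solves (1) in at most $m\Delta$ pivots.*

*Proof.* No recursive call is made, so Proposition 3.1 applies at every step, with $g=0$. A pivot that leaves the driving variable negative has $q\ne r$. By (4), it raises that variable by $-t_{rs}\bar b_q/t_{qs}\ge\Delta_A$. The variable starts at a value of at least $-\Delta_{\max}$, so there are at most $\Delta-1$ such pivots. Hence each driving index accounts for at most $\Delta$ pivots.

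Nonnegative variables stay nonnegative. The driving indices are therefore distinct, and they are among the at most $m$ variables that were negative at the start. ∎

## 4 Degenerate problems

We now drop the assumption on degeneracy.

**Proposition 4.1.** From any basis, and for any choices, Build$(g,\mathcal S)$ pivots only within $\mathcal S$, never visits a basis twice, and stops with an answer for $(g,\mathcal S)$.

*Proof.* We use induction on $|\mathcal S|$. If $\mathcal S=\emptyset$, the procedure returns *none* at once. In general $\mathcal Z\subseteq\mathcal S\setminus\{r\}$, so the claim holds for every call in line 5.

Such a call pivots only within the zero set $\mathcal Z$ of $\mathbf x^g$. By Proposition 2.1 it leaves $\mathbf x^g$ unchanged, so Proposition 3.1 applies when it returns. Consequently any value returned by Build$(g,\mathcal S)$ is an answer. Moreover, all pivots lie within $\mathcal S$, and $\mathbf x^g$ changes only at own pivots.

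Own pivots never enlarge the set $\{u\in\mathcal S:x^g_u<0\}$. As long as this set stays the same, the driving index $r$ stays the same and $x^g_r$ strictly increases. Thus $\mathbf x^g$ never returns to an earlier value.

Since the basis determines $\mathbf x^g$, two bases separated by an own pivot are different. Two bases not so separated belong to one inner call, and they differ by induction. There are finitely many bases, and each pass through lines 4–8 ends with a pivot or a return. So the procedure stops. ∎

**Theorem 4.1.** *For every problem (1), every starting basis and all permitted choices, the MBU algorithm stops with a feasible basic solution or with a row proving infeasibility. It makes fewer than $\binom nm$ pivots, and at most $m\Delta$ of them are made by the main routine.*

*Proof.* By Proposition 3.2, we may apply Proposition 4.1 with $(g,\mathcal S)=(0,\mathcal I)$. This gives everything except the last bound. Recursive calls do not change $\mathbf x^0$, so the count in Theorem 3.1 applies to the own pivots of the outermost call. ∎

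The depth bound of [4] also follows. Consider a call at depth $k\ge1$ in the MBU algorithm. It is made only when $\mathcal K_s\ne\emptyset$, so by (2) its set $\mathcal S$ contains a basic index. The indices $g$ at depths $1,\dots,k$ are distinct and lie outside that set. They are alternately basic and nonbasic, beginning with a basic one. Hence $\lceil k/2\rceil\le m-1$, so $k<2m$.

### 4.1 Variants and an example

The termination argument allows more freedom than Figure 1 uses. The driving index may be changed whenever the set of negative entries shrinks. Line 5 may also use any finite method that pivots within $\mathcal Z$ and ends with an answer for $(r,\mathcal Z)$.

As an illustration, take the system in Figure 3 of [4],

$$x_1-x_3=-1,\qquad x_2+x_3-x_4=0,$$

with basic indices $1$ and $2$. The outermost call has driving index $1$ and calls Build$(1,\{2,3,4\})$. That call has driving index $3$ and calls Build$(3,\{2,4\})$. There the driving index is $2$, and $4$ is an answer for $(2,\{4\})$.

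The pivot on $\{2,4\}$ changes $\mathbf x^3$, restricted to $\mathcal I$, from $(1,-1,1,0)$ to $(1,0,1,1)$. The innermost call returns *none*, so the middle call returns $3$. The outermost call then pivots on $\{1,3\}$ and reaches the feasible solution $(0,0,1,1)$.

## 5 Conclusion

The three routines of the MBU algorithm are one recursion: to raise a negative entry $x^g_r$, first solve the same problem for $\mathbf x^r$ on the zero set of $\mathbf x^g$. The inner solution gives either a certificate for the outer problem or a direction in which a positive step can be taken. The inner problem is smaller, and solving it does not change $\mathbf x^g$, so finiteness follows by induction. As in [4], the resulting pivot bounds are not polynomial in general.
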